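# A Two-Subset Linear Discriminant Rule and its Optimality beyond Variable Selection in High Dimensional Setting

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how closely a classifier can match the best of $M$ linear discriminant rules, each fitted to the whole sample on its own set of variables. The two populations are normal with an arbitrary common covariance matrix and comparable sample sizes. Each set may contain up to $(1-\varepsilon)n$ variables, where $n$ is the pooled degrees of freedom, and the largest Mahalanobis distance $\Delta$ over the sets is bounded away from zero. The proposed procedure, PMEC, chooses one set by the leading term of the misclassification error criterion, chooses a partner for it, and adds the two standardized scores. When $\log M$ is at most a small multiple of $n$, the logarithm of the ratio of its conditional error to the smallest candidate error is at most $O_p(\Delta^2\log M/n)$. In the worst case over families, no classifier improves this order, and every variable selection procedure loses $\Delta^2\sqrt{\log M/n}$. The factor $\log M$ disappears for nested families, and for well-separated families when the covariance matrix is well conditioned. In particular, there are exponentially large families on which PMEC is asymptotically optimal and no selection procedure is. An analogous upper bound holds for least squares prediction with Gaussian random design.

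*Key words and phrases:* asymptotic optimality, high dimension, linear discriminant analysis, minimax regret, model averaging, oracle inequality, variable selection.

## 1 Introduction

Suppose that $N_i$ independent observations are available from $\Pi_i:\mathcal N_p(\mu_i,\Sigma)$, $i=1,2$, and that a new observation $x$, equally likely to come from either population, is to be classified. The means and the positive definite matrix $\Sigma$ are unknown. Put $N=N_1+N_2$ and $n=N-2$. Let $\bar x_1,\bar x_2$ be the sample means, $d=\bar x_1-\bar x_2$, and $S$ the pooled sample covariance matrix. For $j\subset\{1,\dots,p\}$, write $d(j)$, $S(j)$ and so on for the corresponding subvectors and submatrices. The linear discriminant function and the sample Mahalanobis distance based on $j$ are given by

$$W_j(x)=d(j)'S(j)^{-1}\{x(j)-\tfrac12(\bar x_1(j)+\bar x_2(j))\},\qquad D_j^2=d(j)'S(j)^{-1}d(j).$$

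Let $\mathcal J$ be a family of $M\ge2$ candidate sets. Let $\Delta_j$ be the population version of $D_j$, and $\Delta=\max_{j\in\mathcal J}\Delta_j$. Write $L(g)$ for the misclassification probability of a rule $g$ given the training sample, and $L(j)$ for that of the linear discriminant rule based on $j$. We measure $g$ by its regret

$$\operatorname{Reg}(g)=\log\frac{L(g)}{\min_{j\in\mathcal J}L(j)},$$

and call it *asymptotically optimal* if $\operatorname{Reg}(g)\le o_p(1)$.

Choosing $j$ by an estimated error rate goes back to McLachlan (1976) and Fujikoshi (1985). For $p/n\to c_0<1$ and bounded Mahalanobis distance, Hyodo and Kubokawa (2013) constructed a second-order unbiased estimator of the error, called MEC. Following Li (1987), they showed that its minimizer is asymptotically optimal when $M$ grows polynomially, and they drew attention to this restriction on $M$. Their work raises the question of how small the regret can be, and whether selecting one set is the right way to make it small.

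We show that it is not. The procedure proposed here, *paired MEC* (PMEC), adds the scores of two sets. Assume that the candidate sizes are at most $(1-\varepsilon)n$, that $N_1,N_2\ge\varepsilon n$ and that $\Delta\ge\varepsilon$. Our main result is

$$\operatorname{Reg}(\mathrm{PMEC})\le O_p\{\Delta^2(1+H)/n\},\tag{1.1}$$

provided $H$ is at most a small multiple of $n$. Here $H\le\log M$ is a local count of the candidates, which discounts sets that are far from one another. No upper bound is placed on $p$, $\Delta$ or the condition number of $\Sigma$.

Together with lower bounds for $N_1=N_2$, this gives the following orders of worst-case regret.

| Candidate family | Every selection procedure, at least | PMEC, at most |
|---|---|---|
| Worst family of $M$ sets, $M_0\le M\le e^{\gamma n}$ | $\Delta^2\sqrt{\log M/n}$ | $\Delta^2\log M/n$ |
| $\{1\},\{1,2\},\dots,\{1,\dots,p\}$ with $p=n/2$ | $\Delta^2/\sqrt n$ | $\Delta^2/n$ |
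| $e^{\gamma n}$ well-separated sets of size $\lfloor p/2\rfloor$, with $p=n/2$, $\Sigma=I$ and $\Delta$ of order one | $1$ | $1/n$ |

Here $M_0$ is a large constant and $\gamma$ a small one. In the first row, no classifier of any kind improves the order of PMEC. The second row is the example family of Hyodo and Kubokawa. In the third row, selection is not even asymptotically optimal.

The contrast between $\sqrt{\log M/n}$ and $\log M/n$ is familiar when the candidates are fixed functions and the loss is squared error (Tsybakov, 2003; Juditsky, Rigollet and Tsybakov, 2008). In that setting two functions suffice, as shown by the star algorithm of Audibert (2007), by Gaïffas and Lecué (2011), and by the midpoint estimator of Kanade, Rebeschini and Vaškevičius (2022). We borrow this idea. We also borrow the device of crediting only part of the gain from averaging, used in the Q-aggregation of Dai, Rigollet and Zhang (2012).

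Applying those results to fitted rules requires sample splitting, which does not yield (1.1). Holding out $m$ observations changes the error of a rule of dimension proportional to $n$ by order $m/n$, while the aggregation bound is $\log M/m$. The sum is at least of order $\sqrt{\log M/n}$.

Without splitting, optimal rates are known for fixed-design regression; see Leung and Barron (2006), Bellec (2018), Bellec and Yang (2020) and Peng (2026). There the norm defining the loss is known, whereas here it depends on $\Sigma$, which cannot be estimated consistently. For random design and dimension proportional to $n$, the closest result we know is due to Leeb (2008), who obtained the rate $\sqrt{\log M/n}$ for selection by generalized cross-validation. Bellec et al. (2023) gave consistent risk estimators for finite ensembles, and Chen, Jiang and Zhang (2026) derived limiting risks of model averages. Results on sparse discriminant analysis, such as Cai and Zhang (2019), compare with the Bayes rule under sparsity and eigenvalue conditions.

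The new step in our proof is a joint analysis of two arbitrary variable sets. Each error rate is estimated only to order $n^{-1/2}$. We show that the estimation error of their *difference* shrinks with a distance between the sets, for every $\Sigma$. For sets of nearly equal performance, the gain from averaging is of the order of the square of this distance. The gain therefore pays for the estimation error.

The rest of the paper is arranged as follows. Section 2 defines PMEC. Section 3 proves (1.1) and its regression counterpart. Section 4 gives the lower bounds, and Section 5 concludes. The estimates for Wishart quadratic forms are proved in the Appendix.

## 2 PMEC: A Two-Subset Procedure for High Dimensional Data

Let $\sharp(j)$ be the cardinality of $j$, and put $c_j=\sharp(j)/n$ and $\sigma^2=1/N_1+1/N_2$. We fix $\varepsilon\in(0,1)$ and assume:

(A1) $1\le\sharp(j)\le(1-\varepsilon)n$ for all $j\in\mathcal J$.

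(A2) $\min(N_1,N_2)\ge\varepsilon n$.

(A3) $\Delta\ge\varepsilon$.

The letters $C$ and $\kappa$ denote large and small positive constants. They depend only on $\varepsilon$ and may change from line to line.

### 2.1 The error probability of a linear rule

Consider the rule that chooses $\Pi_1$ when $v'\{x-(\mu_1+\mu_2)/2\}>b$, scaled so that $v'\Sigma v=1$. We call $a=v'(\mu_1-\mu_2)$ its *separation* and $b$ its *offset*. Its error is

$$\Psi(a,b)=\tfrac12\Phi(-a/2+b)+\tfrac12\Phi(-a/2-b)\ \ge\ \Phi(-\max(a,0)/2).\tag{2.1}$$

Let $\lambda(a)=\phi(a/2)/\Phi(-a/2)$. For $a\ge0$ it lies between two absolute positive multiples of $1+a$. Concavity of $\log\Phi$ and $\cosh s\le e^{s^2/2}$ give, for $a^*\ge0$ and all $a,b$,

$$\log\frac{\Psi(a,b)}{\Phi(-a^*/2)}\le\tfrac12\lambda(a^*)(a^*-a)+\tfrac12\lambda(a^*)^2b^2.\tag{2.2}$$

Suppose next that $0<\gamma\le a$ and $a'\le a-\gamma$. Since $\log\{\Phi(-(a-\gamma)/2)/\Phi(-a/2)\}=\frac12\int_{a-\gamma}^a\lambda$, (2.1) and (2.2) give, with absolute constants,

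$$\log\frac{\Psi(a',b')}{\Psi(a,b)}\ge\kappa(1+a)\gamma-C(1+a)^2b^2.\tag{2.3}$$

### 2.2 Derivation of PMEC

We use the dimension-corrected cut off point $\alpha_j$ of Hyodo and Kubokawa (2013), and standardize the score:

$$\alpha_j=\frac{\sharp(j)}{2(1-c_j)}\Big(\frac1{N_2}-\frac1{N_1}\Big),\qquad T_j(x)=\frac{1-c_j}{D_j}\{W_j(x)-\alpha_j\}.$$

Thus $L(j)$ is the error of the rule $T_j(x)>0$. Its separation $a_j$ is estimated by

$$\hat a_j=\frac{(1-c_j)D_j^2-\sharp(j)\sigma^2}{D_j},$$

and $\Phi(-\hat a_j/2)$ is the leading term of MEC. We shall not need the second-order term. The pooled sample correlation between two scores is

$$r_{jk}=\frac{d(j)'S(j)^{-1}S(j,k)S(k)^{-1}d(k)}{D_jD_k},$$

where $S(j,k)$ is the block of $S$ with rows $j$ and columns $k$.

The sum of two unit-variance scores with positive separations $a_j,a_k$ and correlation $r$ has separation at least $\frac12(a_j+a_k)\{1+(1-r)/4\}$. A good partner should therefore have large separation and small correlation with the first set. This motivates the following definition, in which ties are broken in any fixed way.

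**Definition (PMEC).** Let

$$\hat j=\arg\max_{j\in\mathcal J}\hat a_j,\qquad \hat k=\arg\max_{k\in\mathcal J}\big\{\hat a_k-\tfrac14\hat a_{\hat j}\,r_{\hat jk}\big\}.\tag{2.4}$$

Classify $x$ into $\Pi_1$ if $T_{\hat j}(x)+T_{\hat k}(x)>0$, and into $\Pi_2$ otherwise.

The choice $\hat k=\hat j$ is allowed. The procedure makes two passes through $\mathcal J$ and does not depend on $\varepsilon$.

## 3 Asymptotic Properties of PMEC

### 3.1 Estimation error and the gain from averaging

We first pass to a canonical form. Let $P_j$ be the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $j$. Write $\Sigma^{-1/2}S\Sigma^{-1/2}=X'X$, where $X$ is $n\times p$ with independent $\mathcal N(0,1/n)$ entries.

*In Sections 3 and 6, we replace $d$ by $\Sigma^{-1/2}d/\Delta$ and measure $\Delta_j,D_j,a_j,\hat a_j$ in units of $\Delta$.* This does not affect (2.4). With $\delta=\Sigma^{-1/2}(\mu_1-\mu_2)/\Delta$ and $\tau=\sigma\sqrt n/\Delta$, we have

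$$d=\delta+\tau\zeta,\quad \zeta\sim\mathcal N_p(0,I/n),\quad \Delta_j=|P_j\delta|,\quad\max_j\Delta_j=1,\quad \tau^2\le2\varepsilon^{-3},\tag{3.1}$$

where $\zeta$ is independent of $X$. This subsection and the Appendix use only (A1) and (3.1). They also cover $\tau=0$ if every $\Delta_j$ is positive.

Let $A_j=(P_jX'XP_j)^+$ and $w_j=A_jd$, so that $D_j=|Xw_j|$. Put

$$u_j=\frac{w_j}{|w_j|},\qquad v_j=\frac{(1-c_j)w_j}{D_j},\qquad y_j=\frac{Xw_j}{D_j}.$$

Then $a_j=\delta'u_j$, $r_{jk}=y_j'y_k$ and $\hat a_j=\{(1-c_j)D_j^2-\tau^2c_j\}/D_j$. The deterministic approximation of $a_j$ is

$$\bar a_j=\sqrt{1-c_j}\,\Delta_j^2/s_j,\qquad s_j^2=\Delta_j^2+\tau^2c_j.$$

Let $o\in\mathcal J$ maximize $\bar a_j$. Then $\Delta_o\ge\bar a_o\ge\underline a$, where $\underline a=\{\varepsilon/(1+2\varepsilon^{-3})\}^{1/2}$. Only the sets in $\mathcal J_0=\{j:\Delta_j\ge\underline a/4\}$ will be competitive.

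For all $j,k$, let $\Lambda_{jk}=\|P_j-P_k\|_F^2$. For $j,k\in\mathcal J_0$, let $e_j=P_j\delta/\Delta_j$ and define two deterministic distances by

$$\rho_{jk}^2=|e_j-e_k|^2+(\Delta_j-\Delta_k)^2+\Lambda_{jk}/n,\qquad m_{jk}^2=\mathrm E|u_j-u_k|^2.$$

Both are bounded and satisfy the triangle inequality. The following lemma is proved in the Appendix.

**Lemma 3.1** *Let $1\le t\le\kappa n$.*

(i) *For each $j\in\mathcal J$, we have $\hat a_j\le\Delta_j+C(t/n)^{1/4}$ with probability at least $1-Ce^{-t}$.*

(ii) *For each $j\in\mathcal J_0$, with probability at least $1-Ce^{-t}$,*

$$|\hat a_j-\bar a_j|+|a_j-\bar a_j|+\big||v_j|-1\big|+|\zeta'v_j-\tau c_j/D_j|\le C\sqrt{t/n}.$$

(iii) *For each $j,k\in\mathcal J_0$, with probability at least $1-Ce^{-t}$, the four quantities*

$$\begin{gathered}(\hat a_j-\hat a_k)-(\bar a_j-\bar a_k),\qquad(a_j-a_k)-(\bar a_j-\bar a_k),\\ 1-r_{jk}-\tfrac12m_{jk}^2,\qquad1-u_j'u_k-\tfrac12m_{jk}^2\end{gathered}$$

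*have absolute value at most $C(\rho_{jk}\sqrt{t/n}+t/n)$.*

(iv) *For $j,k\in\mathcal J_0$,*

$$|\bar a_j-\bar a_k|\le C\rho_{jk},\qquad m_{jk}\le C(\rho_{jk}+n^{-1/2}),\qquad\rho_{jk}^2\le C(m_{jk}^2+|\bar a_j-\bar a_k|).$$

For $\eta>0$, define the complexity of the family by

$$H=H_\eta=\max_{k\in\mathcal J}\ \log\sum_{j\in\mathcal J}\exp(-\eta\Lambda_{jk})\ \le\ \log M.\tag{3.2}$$

The direction of PMEC is

$$u=\vartheta u_{\hat j}+(1-\vartheta)u_{\hat k},\qquad\vartheta=\frac{|v_{\hat j}|}{|v_{\hat j}|+|v_{\hat k}|}.$$

Put $G=1-|u|^2\in[0,1]$, so that $1/|u|\ge1+G/2$. Let $l$ maximize the random quantity $a_j$ over $\mathcal J$.

**Proposition 3.1** *Let $0<\eta\le\eta_0(\varepsilon)$, $t\ge1$ and $\psi=(H+t)/n\le\eta$. With probability at least $1-Ce^{-t}$, we have $\hat j,\hat k,l\in\mathcal J_0$, $a_l\ge\delta'u\ge\kappa$, and*

$$\delta'u\,(1+G/2)\ \ge\ a_l+\kappa R^2-C\psi/\sqrt\eta,\qquad R^2=\rho_{\hat jo}^2+\rho_{\hat ko}^2+\rho_{lo}^2.\tag{3.3}$$

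*The constants do not depend on $\eta$.*

**(Proof)** *Step 1: a simultaneous event.* Put $t_j=t+H+\eta\Lambda_{jo}$. Then

$$\sum_je^{-t_j}\le e^{-t},\qquad t_j\le3\eta n,\qquad t_j/n\le\psi+\eta\rho_{jo}^2\quad(j\in\mathcal J_0).\tag{3.4}$$

Apply Lemma 3.1 (i) and (ii) to each set at level $t_j$, and (iii) to each pair at level $t_j+t_k$. All these bounds hold together with probability at least $1-Ce^{-t}$, and we work on this event.

If $\eta_0$ is small, then $a_o,\hat a_o\ge0.9\underline a$. For $j\notin\mathcal J_0$ we have $a_j\le\Delta_j<\underline a/4$ and $\hat a_j\le\underline a/3$. Comparing $\hat k$ with $\hat j$ in (2.4) gives $\hat a_{\hat k}\ge\hat a_{\hat j}/2\ge0.45\underline a$. Hence $\hat j,\hat k,l\in\mathcal J_0$, and (ii) gives $a_{\hat j},a_{\hat k}\ge\kappa$. Thus $a_l\ge\delta'u\ge\kappa$.

From now on write $j=\hat j$, $k=\hat k$ and $\mathcal E=\psi/\sqrt\eta+\sqrt\eta R^2$. For $i,i'\in\{o,j,k,l\}$,

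$$\rho_{ii'}\le2R,\qquad t_i/n\le\sqrt\eta\,\mathcal E,\qquad R\sqrt{t_i/n}\le\mathcal E.\tag{3.5}$$

Consequently every quantity in (iii) formed from these four sets is $O(\mathcal E)$.

*Step 2: the two maximizations.* Since $\hat a_j\ge\hat a_o$ and $a_l\ge a_o$, both $\bar a_j$ and $\bar a_l$ lie in $[\bar a_o-C\mathcal E,\bar a_o]$. Therefore $\hat a_j-\hat a_o$, $\hat a_j-\hat a_l$ and $a_l-a_j$ are all $O(\mathcal E)$. Put

$$Q=\hat a_k-\hat a_j+\tfrac14\hat a_j(1-r_{jk}).$$

By (2.4), this expression cannot increase when $k$ is replaced by $j$, $o$ or $l$. Hence

$$Q\ge0,\qquad Q\ge\kappa(m_{jo}^2+m_{jl}^2)-C\mathcal E.\tag{3.6}$$

*Step 3: the separation of the pair.* By (ii), $|\vartheta-\frac12|\le C\sqrt{(t_j+t_k)/n}$. By (iii), (iv) and the boundedness of $R$, both $|a_j-a_k|$ and $1-r_{jk}$ are at most $C(R+\mathcal E)$. Using (3.5), we obtain

$$\begin{gathered}\delta'u=\tfrac12(a_j+a_k)+O(\mathcal E)=a_l+\tfrac12(\hat a_k-\hat a_j)+O(\mathcal E),\\ G=2\vartheta(1-\vartheta)(1-u_j'u_k)=\tfrac12(1-r_{jk})+O(\mathcal E),\\ (a_j+a_k)(1-r_{jk})=(\hat a_j+\hat a_k)(1-r_{jk})+O(\mathcal E).\end{gathered}$$

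These relations and (3.6) give

$$\begin{aligned}\delta'u\,(1+G/2)&=a_l+\tfrac12Q+\tfrac18\hat a_k(1-r_{jk})+O(\mathcal E)\\&\ge a_l+\kappa(m_{jo}^2+m_{jl}^2+m_{jk}^2)-C\mathcal E.\end{aligned}\tag{3.7}$$

*Step 4: absorbing the error.* From $Q\ge0$,

$$\bar a_o-\bar a_k=\hat a_j-\hat a_k+O(\mathcal E)\le Cm_{jk}^2+C\mathcal E.$$

The corresponding differences for $j$ and $l$ are $O(\mathcal E)$. The last inequality of (iv) and the triangle inequality for $m$ now give

$$R^2\le C(m_{jo}^2+m_{jl}^2+m_{jk}^2)+C\mathcal E.$$

So the right side of (3.7) is at least $a_l+\kappa R^2-C\sqrt\eta R^2-C\psi/\sqrt\eta$. Taking $\eta_0$ small proves (3.3). ■

### 3.2 Asymptotic optimality of PMEC

After accounting for the cut off points, we obtain the main theorem.

**Theorem 3.1** *For every $\varepsilon\in(0,1)$ there are $\eta,C>0$ with the following property. Assume* (A1)–(A3), *and let $H=H_\eta$. If $t\ge1$ and $H+t\le\eta n$, then with probability at least $1-Ce^{-t}$,*

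$$L(\mathrm{PMEC})\le\exp\Big\{C\Delta^2\,\frac{H+t}{n}\Big\}\ \min_{j\in\mathcal J}L(j).\tag{3.8}$$

*If $t\ge1$ and $\log M+t\le\eta n$, the single set $\hat j$ satisfies, with the same probability,*

$$L(\hat j)\le\exp\Big\{C\Delta^2\sqrt{\frac{\log M+t}{n}}\Big\}\ \min_{j\in\mathcal J}L(j).\tag{3.9}$$

**(Proof)** Let $z=N^{-1/2}\Sigma^{-1/2}\sum_iN_i(\bar x_i-\mu_i)$. This vector is standard normal and independent of $(X,\zeta)$. Direct substitution gives

$$T_j(x)=v_j'\Sigma^{-1/2}\Big(x-\frac{\mu_1+\mu_2}2\Big)-\beta_j,\qquad\beta_j=\frac{v_j'z}{\sqrt N}-\frac{N_1-N_2}{2N}\sigma\sqrt n\Big(\zeta'v_j-\frac{\tau c_j}{D_j}\Big).$$

Add to the event of Proposition 3.1 the bounds $|u_j'z|\le\sqrt{2t_j}$ for all $j$. By (3.4), this costs probability at most $2e^{-t}$. Lemma 3.1 (ii) then gives $\beta_j^2\le Ct_j/n$ for all $j\in\mathcal J_0$. Thus $\beta=(\beta_{\hat j}+\beta_{\hat k})/(|v_{\hat j}|+|v_{\hat k}|)$ satisfies

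$$\beta^2\le C(\psi+\eta R^2)\le C\eta.$$

For small $\eta$, (A3) gives $|\beta|\le\Delta\delta'u/2$. Hence $s\mapsto\Psi(s\Delta\delta'u,s\beta)$ is nonincreasing on $s>0$, and

$$L(\mathrm{PMEC})=\Psi\Big(\frac{\Delta\delta'u}{|u|},\frac\beta{|u|}\Big)\le\Psi\big(\Delta\delta'u(1+G/2),\ \beta(1+G/2)\big).$$

By (2.1), $\min_jL(j)\ge\Phi(-\Delta a_l/2)$. Apply (2.2) with $a^*=\Delta a_l$, noting that $\kappa\Delta\le\lambda(a^*)\le C\Delta$. With (3.3), this yields

$$\operatorname{Reg}(\mathrm{PMEC})\le\Delta^2\{C\psi/\sqrt\eta-\kappa R^2+C(\psi+\eta R^2)\}.$$

Fix $\eta$ so small that the coefficient of $R^2$ is negative. This proves (3.8).

For (3.9), use Lemma 3.1 (i), (ii) and the bound on $\beta_j$ at the common level $t'=t+\log M$. As in Step 1, $\hat j,l\in\mathcal J_0$. Then $a_l-a_{\hat j}\le C\sqrt{t'/n}$, and the squared offset of $\hat j$ is at most $Ct'/n$. Now apply (2.2). ■

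Since the candidates' errors entered only through (2.1), both inequalities remain true if each candidate in the minimum is given its best possible cut off point.

We next evaluate $H$. Since $\Lambda_{jk}=\sharp(j)+\sharp(k)-2\operatorname{tr}P_jP_k\ge|\sharp(j)-\sharp(k)|$, a family with at most $M_1$ sets of each size has

$$H\le\log M_1+\log(1+2/\eta).$$

Counting models by dimension in this way is familiar from Birgé and Massart (2001).

Suppose instead that $\Sigma$ has condition number at most $K$. If a vector $f$ is supported on $k\setminus j$ and $\tilde f$ on $j$, then $(f-\tilde f)'\Sigma(f-\tilde f)\ge f'\Sigma f/K$. Hence $\|(I-P_j)P_k\|_F^2\ge\sharp(k\setminus j)/K$. The identity

$$\Lambda_{jk}=\|(I-P_j)P_k\|_F^2+\|(I-P_k)P_j\|_F^2\tag{3.10}$$

then gives $\Lambda_{jk}\ge\sharp(j\triangle k)/K$. So $H\le\log2$ when all symmetric differences have at least $(K/\eta)\log M$ elements. We have obtained the following corollary.

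**Corollary 3.1** *Under* (A1)–(A3), *the following bounds hold uniformly in the parameters.*

(i) *If $\log M\le\eta n/2$, then $\operatorname{Reg}(\mathrm{PMEC})\le O_p(\Delta^2\log M/n)$.*

(ii) *If $\mathcal J$ has a bounded number of sets of each size, in particular if it is nested, then $\operatorname{Reg}(\mathrm{PMEC})\le O_p(\Delta^2/n)$.*

(iii) *If $\Sigma$ has condition number at most $K$ and $\sharp(j\triangle k)\ge(K/\eta)\log M$ for all $j\ne k$, then $\operatorname{Reg}(\mathrm{PMEC})\le O_p(\Delta^2/n)$.*

The case $\tau=0$ is least squares prediction. Suppose that we observe $n$ independent copies of a centered nonsingular normal vector $(Y,x)$, and let $\ell(\beta)=\mathrm E(Y-\beta'x)^2$ for a coefficient vector $\beta$. Let $\hat\beta_j$ be the least squares estimator on $j$, with residual sum of squares $\mathrm{RSS}_j$. Put

$$\hat a_j=\Big(1-\frac{\sharp(j)+1}n\Big)\sqrt{\frac n{\mathrm{RSS}_j}},$$

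and let $r_{jk}$ be the cosine of the angle between the two residual vectors. Choose $\hat j,\hat k$ by (2.4), and set $\tilde\beta=(\hat a_{\hat j}\hat\beta_{\hat j}+\hat a_{\hat k}\hat\beta_{\hat k})/(\hat a_{\hat j}+\hat a_{\hat k})$. Define $H$ from the covariance matrix of $(Y,x)$, with $Y$ adjoined to every set.

**Corollary 3.2** *In this regression model, assume $\sharp(j)+1\le(1-\varepsilon)n$ for all $j$. There are $\eta,C>0$, depending only on $\varepsilon$, such that for $t\ge1$ and $H+t\le\eta n$, with probability at least $1-Ce^{-t}$,*

$$\ell(\tilde\beta)\le\Big(1+C\,\frac{H+t}n\Big)\min_{j\in\mathcal J}\ell(\hat\beta_j).$$

**(Proof)** Let $\Sigma$ and $S$ be the population and sample second moment matrices of $(Y,x)$. Before the canonical transformation, take both $d$ and $\mu_1-\mu_2$ to be $(1,0,\dots,0)'$, so that (3.1) holds with $\tau=0$. The standardized discriminant vector for $j$ is then $\hat a_j(1,-\hat\beta_j')'$, and the direction $(1,-\beta')'$ has separation $\ell(\beta)^{-1/2}$. Proposition 3.1 gives

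$$\ell(\tilde\beta)^{-1/2}\ge(1-C\psi/\sqrt\eta)\max_j\ell(\hat\beta_j)^{-1/2}.$$

Since $\psi/\sqrt\eta\le\sqrt\eta$, the result follows on fixing $\eta$ small. ■

## 4 Lower Bounds

A *selection procedure* is any method, possibly randomized, that uses the training sample to choose $j\in\mathcal J$ and then applies the rule $T_j>0$. In this section we return to the original units, and all constants are absolute.

**Theorem 4.1** *There are $\kappa,n_0,M_0>0$ such that the following holds for $N_1=N_2$, $n\ge n_0$, $M_0\le M\le e^{\kappa n}$ and $\Delta_0\ge1$. In each case, for every procedure of the stated kind, there is a parameter value at which the bound holds with probability at least $\kappa$. In* (i)–(iii) *this parameter satisfies $\Delta_0/2\le\Delta\le2\Delta_0$.*

(i) *Let $p=M$ and $\mathcal J=\{\{1\},\dots,\{M\}\}$. Every selection procedure has $\operatorname{Reg}\ge\kappa\Delta_0^2\sqrt{\log M/n}$.*

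(ii) *For the same family, every classification procedure, linear or not, has $\operatorname{Reg}\ge\kappa\Delta_0^2\log M/n$.*

(iii) *Let $p=n/2$ and $\mathcal J=\{\{1\},\{1,2\},\dots,\{1,\dots,p\}\}$. Every selection procedure has $\operatorname{Reg}\ge\kappa\Delta_0^2/\sqrt n$.*

(iv) *Let $p=n/2$, and let $\mathcal J$ be any family of $M$ sets of size $\lfloor p/2\rfloor$ with $\sharp(j\triangle k)\ge p/4$ for $j\ne k$. Every selection procedure has $\operatorname{Reg}\ge\kappa\sqrt{\log M/n}$, at a parameter with $\Sigma=I$ and $\kappa\le\Delta\le|\mu_1-\mu_2|\le2$.*

**(Proof)** We always take $\mu_2=-\mu_1$. Since $N_1=N_2$, we have $\alpha_j=0$, and the offset of each candidate is $\mathcal N(0,1/N)$ given $(d,S)$.

In (i) and (ii), put $h^2=(\log M)/(2N)$. We use Fano's inequality in the following form. If $M\ge16$ laws $\mathbb P_\theta$ all have Kullback–Leibler divergence at most $(\log M)/4$ from one law, then every estimator of $\theta$ errs with probability at least $1/2$ under some $\theta$.

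(i) Under $\theta\in\{1,\dots,M\}$, let $x_i=\pm\Delta_0/2+Z_0+Z_i$, where the sign indicates the population. The $Z_i$ are independent centered normal variables of variance one, except that $Z_\theta$ has variance $1-h$. Even if all the $Z_i$ are observed, the divergence from the law with $h=0$ is at most $Nh^2/2=(\log M)/4$. So for some $\theta$, the procedure misses $\{\theta\}$ with probability at least $1/2$.

With probability at least $3/4$, we have $d_\theta>0$ and the offset of $\{\theta\}$ is at most $2/\sqrt N$ in absolute value. Its separation is then $\Delta_0/\sqrt{2-h}$, while all the others are at most $\Delta_0/\sqrt2$. By (2.3), the regret is at least $\kappa\Delta_0^2h-C\Delta_0^2/n$ with probability at least $1/4$. The first term dominates for large $n$.

(ii) Now let $Z_0,\dots,Z_M$ be independent standard normal variables. Under $\theta$, put

$$x_0=\pm\Delta_0/2+hZ_\theta+Z_0,\qquad x_i=x_0-hZ_i\quad(1\le i\le M).$$

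Then $\Delta=\Delta_0$, attained at $\{\theta\}$. We allow the procedure to observe $(x_0,Z_1,\dots,Z_M)$, for both the training sample and the new observation. The divergence from the law with $h=0$ is again $Nh^2/2$.

Fix a classifier $g$ and $\theta\ne\theta'$, and let $b=h(Z_\theta-Z_{\theta'})/2\sim\mathcal N(0,h^2/2)$. Consider the equal mixture of the two models, conditionally on $Z_1,\dots,Z_M$. The variable $x_0-h(Z_\theta+Z_{\theta'})/2$ is a mixture of normals with means $\Delta_0/2\pm b$ in $\Pi_1$, and has the mirror image law in $\Pi_2$. If $|b|\le\Delta_0/2$, the Bayes rule is its sign, with error $\Psi(\Delta_0,b)$. Therefore

$$\begin{aligned}\tfrac12\{L_\theta(g)+L_{\theta'}(g)\}&\ge\Phi\Big(-\frac{\Delta_0}{2\sqrt{1+h^2/2}}\Big)-2e^{-\Delta_0^2/(4h^2)}\\&\ge\Phi(-\Delta_0/2)\,e^{\kappa\Delta_0^2h^2}.\end{aligned}\tag{4.1}$$

The last step uses (2.3). It also uses that the subtracted term is $o(h^2)\Phi(-\Delta_0/2)$ as $h\to0$, uniformly in $\Delta_0\ge1$.

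Thus $L_\theta(g)$ is below the last expression in (4.1) for at most one $\theta$. This turns any procedure into an estimator of $\theta$. By Fano's inequality, for some $\theta$ its error is at least that expression with probability at least $1/2$. On the other hand, (2.2) gives $L(\{\theta\})\le\Phi(-\Delta_0/2)e^{C\Delta_0^2/n}$ with probability at least $3/4$. The claim follows for $M_0$ large.

(iii) Put $\bar a=\Delta_0^2/\{2(\Delta_0^2+p\sigma^2)\}^{1/2}$, which lies in $[\Delta_0/\sqrt6,\Delta_0/\sqrt2]$. Let $\mathbb P_h$ be the law of the sample when

$$\mu_1-\mu_2=\big(\bar a,0,\dots,0,(\Delta_0^2-\bar a^2)^{1/2}\big)',\qquad\Sigma=\operatorname{diag}(1,\dots,1,1+h).$$

Let $u=S^{-1}d/|S^{-1}d|$, with last coordinate $u_{(p)}$, and let $a=u'(\mu_1-\mu_2)$. Under $\mathbb P_h$ the full set has separation $a/(1+hu_{(p)}^2)^{1/2}$. Every other candidate has separation at most $\bar a$, and $\{1\}$ attains this value if $d_1>0$.

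Under $\mathbb P_0$, the component of $u$ orthogonal to $\mu_1-\mu_2$ is symmetrically distributed. Its last coordinate is therefore nonnegative with probability at least $1/2$. Together with Lemma 3.1 (ii), this shows that for a large constant $K$ the following event has $\mathbb P_0$-probability at least $1/3$:

- $d_1>0$, $|a-\bar a|\le K\Delta_0/\sqrt n$ and $u_{(p)}\ge1/4$;
- the offsets of $\{1\}$ and of the full set, computed at $h=0$, are at most $K/\sqrt n$ in absolute value.

On a part $B$ of this event with $\mathbb P_0(B)\ge1/6$, the procedure either always or never chooses the full set. Take $h=K'/\sqrt n$ in the first case and $h=-K'/\sqrt n$ in the second, with $K'$ a large constant. Under $\mathbb P_h$, on $B$, the chosen separation falls short by at least $\Delta_0/\sqrt n$ of that of $\{1\}$ or of the full set, respectively. By (2.3), the regret on $B$ is at least $\kappa\Delta_0^2/\sqrt n$. Finally, the Cauchy–Schwarz inequality gives

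$$\mathbb P_h(B)\ge\mathbb P_0(B)^2\Big(1+\frac{h^2}{1+2h}\Big)^{-N/2}\ge\kappa.$$

(iv) Let $\Sigma=I$, and give $\mu_1-\mu_2$ the prior $\mathcal N_p(0,\nu\sigma^2I)$, where $\nu\le1$ is a constant chosen below. Then $z=d/(\sigma\sqrt{1+\nu})$ is standard normal. The posterior law gives a standard normal vector $Z$, independent of the data, such that

$$a_j=\sigma\sqrt{\nu/(1+\nu)}\,\big(\sqrt\nu\,u_j'z+u_j'Z\big),$$

where $u_j$ is the unit discriminant vector. The joint law of $z$ and the $u_j$ does not depend on $\nu$.

We have $u_j'z=|P_jz|\cos\varphi_j$, where $\tan^2\varphi_j$ is the ratio of chi-square variables in (6.4). All the degrees of freedom are of order $n$ and are the same for every $j$. Also, $u_j$ is uniform on the unit sphere of its coordinate subspace, and $\sharp(j\setminus k)\ge\sharp(j)/4$. Chi-square tail bounds and a union bound show that, with probability at least $0.9$, for all $j\ne k$,

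$$|u_j'z-u_k'z|\le C_1\sqrt{\log M},\qquad|u_j-u_k|^2\ge|(I-P_k)u_j|^2\ge1/8.$$

Let $l$ maximize $u_j'Z$. Given such data, Sudakov's inequality and Gaussian concentration give $u_l'Z\ge\kappa_1\sqrt{\log M}$ with probability at least $0.95$. The chosen set $\tilde j$ is independent of $Z$, so $u_{\tilde j}'Z\le2$ with probability at least $0.95$.

Choose $\sqrt\nu=\min\{1,\kappa_1/(2C_1)\}$. Since $u_l'z>0$, both $a_l$ and $a_l-a_{\tilde j}$ are then at least $\kappa\sqrt{\log M/n}$.

The index $l$ depends only on $(d,S,Z)$. Its offset is therefore at most $2/\sqrt N$ in absolute value with probability at least $0.95$. Moreover, $\kappa\le\Delta\le|\mu_1-\mu_2|\le2$ with prior probability tending to one. All these events hold together with probability at least $1/2$, and then (2.3) gives the asserted regret. Some fixed parameter in the stated range therefore has the same property. ■

Families of $\lfloor e^{\gamma n}\rfloor$ sets as in (iv) exist for every small $\gamma>0$. Indeed, two uniformly random sets of size $\lfloor p/2\rfloor$ violate the separation condition with exponentially small probability. If also $\gamma\le\eta/8$, Corollary 3.1 (iii) applies with $K=1$. Combining the upper and lower bounds gives the following.

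**Corollary 4.1** *Let $N_1=N_2$.*

(i) *Let $M_0\le M\le e^{\kappa n}$ and $\Delta_0\ge1$ depend on $n$. Consider asymptotic optimality uniformly over all $p$, all families of $M$ sets satisfying* (A1), *and all parameters with $\Delta_0/2\le\Delta\le2\Delta_0$. A selection procedure can attain it if and only if $\Delta_0^4\log M=o(n)$. An arbitrary procedure can attain it if and only if $\Delta_0^2\log M=o(n)$, and PMEC then does so.*

(ii) *For $p=n/2$ and small $\gamma>0$, there are families of $\lfloor e^{\gamma n}\rfloor$ sets with the following property. Over the parameters with $\Sigma=I$ and $\kappa\le\Delta\le|\mu_1-\mu_2|\le2$, no selection procedure is uniformly asymptotically optimal, whereas $\operatorname{Reg}(\mathrm{PMEC})\le O_p(1/n)$ uniformly.*

## 5 Concluding Remarks

The leading term of MEC already attains the best worst-case order of regret available to a selection procedure, so no refinement of the criterion can improve that order. Adding one more variable set replaces $\sqrt{\log M/n}$ by $\log M/n$, which is the best worst-case order for any classifier. For nested families, and for well-separated families with well-conditioned $\Sigma$, the number of candidates does not enter the bound.

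The proofs use normality and a common covariance matrix. The constants have not been optimized, and we have not studied finite-sample performance numerically. The lower bounds concern the families in Theorem 4.1; we do not claim that $H$ determines the regret of every family. For the family of all nonempty subsets with $\Sigma=I$, $H$ is of order $p$, so Theorem 3.1 does not give asymptotic optimality for that family when $p/n\to c_0>0$.

## 6 Appendix

Here we prove Lemma 3.1, in the canonical form of Section 3.1. Only two sets $j,k$ are involved at a time. We therefore restrict all vectors and matrices to the sum of the ranges of $P_j$ and $P_k$, which has dimension at most $2n$. We may assume that $n$ is large. For a random vector $Z$, write $\|Z\|_q=(\mathrm E|Z|^q)^{1/q}$. Throughout, $2\le q\le\kappa n$.

### 6.1 Fluctuations of quadratic forms

Call a random variable *tame* if its $L^q$ norm is at most $C$ for all $q\le\kappa n$. By Hölder's inequality, finite sums and products of tame variables are tame, with a smaller $\kappa$.

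The operator norm $\|X\|$ and the length $|\zeta|$ are tame by Gaussian concentration. For an $n\times k_0$ standard normal matrix with $2\le k_0\le n-4$, Halko, Martinsson and Tropp (2011, Proposition 10.4) give

$$\Pr\Big\{s_{\min}\le\frac{n-k_0+1}{e\sqrt n\,s}\Big\}\le s^{-(n-k_0+1)},\qquad s\ge1,$$

where $s_{\min}$ is the smallest singular value. Take $k_0=\lfloor(1-\varepsilon)n\rfloor$, and note that deleting columns cannot decrease $s_{\min}$. It follows that $\|A_j\|$ is tame, also when one row of $X$ is deleted.

We use the Gaussian inequality of Maurey and Pisier (Pisier, 1986): for a real function $f$ of $(X,\zeta)$,

$$\|f-\mathrm Ef\|_q\le C\sqrt{q/n}\,\|\nabla f\|_q.\tag{6.1}$$

Our functions are locally Lipschitz except where $XP_j$ or $XP_k$ loses rank. That algebraic set has codimension at least two. The rotation path between two independent Gaussian points, along which (6.1) is proved, almost surely avoids it. Thus (6.1) applies.

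Put $g_j=A_j\delta$ and $\tilde w_j=A_jw_j$. The derivative of $A_j$ in the direction $\dot X$ is $-A_j(\dot X'X+X'\dot X)A_j$. Hence $g_j,w_j,\tilde w_j$ have tame lengths, and their Jacobians have tame operator norms. They depend on $\delta$ only through $P_j\delta$, so no bound on $|\delta|$ is needed.

**Lemma 6.1** *For $j,k\in\mathcal J_0$,*

$$\|g_j-g_k\|_q+\|w_j-w_k\|_q+\|\tilde w_j-\tilde w_k\|_q\le C(\rho_{jk}+\sqrt{q/n}).$$

**(Proof)** Let $U=X'X-I$ and $\Gamma=P_j-P_k$. From $(I-A_jU)P_j=A_j$ and $P_k(I-UA_k)=A_k$, we obtain

$$A_j-A_k=(I-A_jU)\,\Gamma\,(I-UA_k).\tag{6.2}$$

The first factor has tame norm. Applied to $\delta$, $d$ and $w_k$, the last factor gives $\delta+Z_1$, $\delta+Z_2$ and $Z_3$, where

$$Z_1=-Ug_k,\qquad Z_2=\tau\zeta-Uw_k,\qquad Z_3=w_k-U\tilde w_k.$$

We have $|\Gamma\delta|=|\Delta_je_j-\Delta_ke_k|\le2\rho_{jk}$.

Let $Z$ be any of the $Z_i$. Its length and the norm of its Jacobian are tame. The orthogonal matrix $O=2e_ke_k'-I$ commutes with $P_k$ and fixes $P_k\delta$. The substitution $(X,\zeta)\mapsto(XO,O\zeta)$ therefore sends $Z$ to $OZ$, and it preserves the law of $(X,\zeta)$. Thus $\mathrm EZ$ is a bounded multiple of $e_k$, and

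$$|\Gamma\,\mathrm EZ|\le C|(I-P_j)e_k|\le C|e_k-e_j|.$$

Applying (6.1) with $q=2$ to each coordinate of $\Gamma Z$ gives $\mathrm E|\Gamma(Z-\mathrm EZ)|^2\le C\Lambda_{jk}/n$. Hence $\mathrm E|\Gamma Z|\le C\rho_{jk}$. Since $\|\Gamma\|\le1$, applying (6.1) to $|\Gamma Z|$ now gives $\|\Gamma Z\|_q\le C(\rho_{jk}+\sqrt{q/n})$.

By (6.2) and Hölder's inequality, the same bound holds for $A_j-A_k$ applied to $\delta$, $d$ or $w_k$. It remains to note that $\tilde w_j-\tilde w_k=A_j(w_j-w_k)+(A_j-A_k)w_k$. ■

Define the quadratic forms and their approximate means by

$$F_j=(\delta'w_j,\ d'w_j,\ w_j'w_j),\qquad\bar F_j=\Big(\frac{\Delta_j^2}{1-c_j},\ \frac{s_j^2}{1-c_j},\ \frac{s_j^2}{(1-c_j)^3}\Big).$$

**Lemma 6.2** *For $j\in\mathcal J$,*

$$\|F_j-\bar F_j\|_q+\|\zeta'w_j-\tau c_j/(1-c_j)\|_q\le C\sqrt{q/n}.$$

*For $j,k\in\mathcal J_0$,*

$$\|(F_j-\bar F_j)-(F_k-\bar F_k)\|_q\le C(\rho_{jk}\sqrt{q/n}+q/n).$$

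**(Proof)** With $n_j=n-\sharp(j)$, the inverse Wishart moments are

$$\mathrm EA_j=\frac n{n_j-1}P_j,\qquad\mathrm EA_j^2=\frac{n^2(n-1)}{n_j(n_j-1)(n_j-3)}P_j.$$

Also $\mathrm E|P_jd|^2=s_j^2$. Therefore $\mathrm EF_j=\bar F_j+O(1/n)$ and $\mathrm E\zeta'w_j=\tau c_j/(1-c_j)+O(1/n)$.

Omitting the index $j$, the gradients of the three coordinates of $F_j$ with respect to $X$ are

$$-X(wg'+gw'),\qquad-2Xww',\qquad-2X(w\tilde w'+\tilde ww').$$

Those with respect to $\zeta$ are $\tau g$, $2\tau w$ and $2\tau\tilde w$. All have tame Euclidean norm, as does the gradient of $\zeta'w_j$. So (6.1) gives the first assertion.

By these formulas, Lemma 6.1 and Hölder's inequality, the gradient of $F_j-F_k$ has $L^q$ norm at most $C(\rho_{jk}+\sqrt{q/n})$. Then (6.1) gives the second assertion. ■

### 6.2 Distances between two discriminant vectors

We shall repeatedly use

$$|c_j-c_k|\le\min(1,\Lambda_{jk}/n)\le\rho_{jk}.\tag{6.3}$$

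The next lemma shows that the sample distance between two scores estimates their population distance, although $S$ is not consistent.

**Lemma 6.3** *For $j,k\in\mathcal J_0$,*

$$\big\||u_j-u_k|-m_{jk}\big\|_q+\big\||y_j-y_k|-m_{jk}\big\|_q\le C\sqrt{q/n}.$$

*Moreover, the inequalities of Lemma 3.1* (iv) *hold.*

**(Proof)** Put $\omega_j=s_j(1-c_j)^{-3/2}$, which lies in $[\kappa,C]$. Let $\bar u_j=w_j/\omega_j$ and $\bar y_j=X\bar u_j/(1-c_j)$. These are positive multiples of $u_j$ and $y_j$. Their squared lengths are the third and second coordinates of $F_j$ divided by those of $\bar F_j$. By Lemma 6.2,

$$\|\bar u_j-u_j\|_q+\|\bar y_j-y_j\|_q\le C\sqrt{q/n}.$$

The functions $|\bar u_j-\bar u_k|$ and $|\bar y_j-\bar y_k|$ have tame gradients. By (6.1), each differs from its own $L^2$ norm by at most $C\sqrt{q/n}$ in $L^q$. For the first assertion, it remains to show that these two $L^2$ norms differ by $O(n^{-1/2})$.

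Let $\xi'$ be the first row of $X$, let $h_j=\xi'A_j\xi$, and let $w_j^-$ be $w_j$ computed without this row. The Sherman–Morrison formula gives

$$\xi'w_j=(1-h_j)\,\xi'w_j^-,\qquad w_j-w_j^-=-A_j\xi\,(\xi'w_j^-).$$

The leverage $h_j$ has the law $\mathrm{Beta}(\sharp(j)/2,n_j/2)$, so $\|h_j-c_j\|_4\le Cn^{-1/2}$. The vector $\sqrt n\xi$ is standard normal and independent of $(w_j^-,w_k^-)$. In particular $\|w_j-w_j^-\|_2\le Cn^{-1/2}$. By exchangeability of the rows,

$$\begin{aligned}\|\bar y_j-\bar y_k\|_2&=\Big\|\sqrt n\,\xi'\Big(\frac{1-h_j}{1-c_j}\frac{w_j^-}{\omega_j}-\frac{1-h_k}{1-c_k}\frac{w_k^-}{\omega_k}\Big)\Big\|_2\\&=\Big\|\frac{w_j^-}{\omega_j}-\frac{w_k^-}{\omega_k}\Big\|_2+O(n^{-1/2})=\|\bar u_j-\bar u_k\|_2+O(n^{-1/2}).\end{aligned}$$

This proves the first assertion.

On $[\underline a/4,1]\times[0,1-\varepsilon]$, both $\bar a_j$ and $1/\omega_j$ are Lipschitz functions of $(\Delta_j,c_j)$, uniformly in $\tau$. With (6.3) and Lemma 6.1, this gives the first two inequalities of Lemma 3.1 (iv). For the third, we bound the three parts of $\rho_{jk}^2$ in turn.

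First, condition on $d$, and let $\varphi_j$ be the angle between $w_j$ and $P_jd$. The standard partition of a Wishart matrix, as in Lemma 6.1 (i), (ii) of Hyodo and Kubokawa (2013), gives

$$\tan^2\varphi_j\sim\chi^2_{\sharp(j)-1}\big/\chi^2_{n_j+2},\tag{6.4}$$

with independent numerator and denominator. Thus $\mathrm E\sin^2\varphi_j=(\sharp(j)-1)/(n+1)$. The component of $u_j$ orthogonal to $P_jd$ is spherically symmetric in the orthogonal complement of $P_jd$ within the range of $P_j$. So $\mathrm E[u_ju_j'\mid d]$ has eigenvalue $(n_j+2)/(n+1)$ along $P_jd$, and eigenvalue $1/(n+1)$ on that complement. Hence $\mathrm Eu_ju_j'\succeq P_j/(n+1)$, and

$$m_{jk}^2\ge\mathrm E|(I-P_k)u_j|^2\ge\|(I-P_k)P_j\|_F^2/(n+1).$$

By symmetry and (3.10), $\Lambda_{jk}/n\le4m_{jk}^2$.

Second, the reflection argument of Lemma 6.1 shows that $\mathrm Eu_j=\theta_je_j$. Here

$$\theta_j=e_j'\mathrm E\bar u_j+O(n^{-1/2})=\sqrt{1-c_j}\,\Delta_j/s_j+O(n^{-1/2})\ge\kappa.$$

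Consequently $m_{jk}^2\ge|\theta_je_j-\theta_ke_k|^2\ge\theta_j\theta_k|e_j-e_k|^2\ge\kappa|e_j-e_k|^2$.

Third, on the rectangle above, $\partial\bar a_j/\partial\Delta_j\ge\bar a_j/\Delta_j\ge\kappa$ and $|\partial\bar a_j/\partial c_j|\le C$. With (6.3), this gives

$$(\Delta_j-\Delta_k)^2\le|\Delta_j-\Delta_k|\le C(|\bar a_j-\bar a_k|+\Lambda_{jk}/n).$$

Adding the three bounds completes the proof. ■

### 6.3 Stochastic expansions of $a_j$ and $\hat a_j$

We now complete the proof of Lemma 3.1. By Markov's inequality with $q=\max(2,t)$, the moment bounds of Lemmas 6.2 and 6.3 hold as pointwise bounds, with $t$ in place of $q$, with probability at least $1-Ce^{-t}$.

The numerator of $\hat a_j$ is $(1-c_j)D_j^2-\tau^2c_j$, where $D_j^2=d'w_j$. It is at most $D_j^2$, so $\hat a_j$ is at most the square root of its positive part. The numerator is also at most $\Delta_j^2+C\sqrt{t/n}$. This proves (i).

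For $j\in\mathcal J_0$, write $F_j=(f_1,f_2,f_3)$. Then

$$a_j=\frac{f_1}{\sqrt{f_3}},\qquad\hat a_j=\frac{(1-c_j)f_2-\tau^2c_j}{\sqrt{f_2}},\qquad|v_j|=(1-c_j)\sqrt{\frac{f_3}{f_2}}.$$

At $\bar F_j$ these functions equal $\bar a_j$, $\bar a_j$ and $1$. For $t\le\kappa n$, the coordinates $f_2$ and $f_3$ stay bounded away from zero. Also $\zeta'v_j-\tau c_j/D_j=\{(1-c_j)\zeta'w_j-\tau c_j\}/D_j$. So (ii) follows from Lemma 6.2.

Taylor's formula gives

$$a_j-\bar a_j=\gamma_j'(F_j-\bar F_j)+O(t/n),$$

where $\gamma_j$ is a bounded Lipschitz function of $(\Delta_j,c_j)$. The same holds for $\hat a_j$, with another such coefficient vector. The difference of the linear terms for $j$ and $k$ is

$$\gamma_j'\{(F_j-\bar F_j)-(F_k-\bar F_k)\}+(\gamma_j-\gamma_k)'(F_k-\bar F_k).$$

By Lemma 6.2 and (6.3), this is $O(\rho_{jk}\sqrt{t/n}+t/n)$, which bounds the first two quantities in (iii).

Finally, $2(1-r_{jk})=|y_j-y_k|^2$ and $2(1-u_j'u_k)=|u_j-u_k|^2$. By Lemma 6.3, each differs from $m_{jk}^2$ by at most

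$$C(m_{jk}\sqrt{t/n}+t/n)\le C(\rho_{jk}\sqrt{t/n}+t/n).$$

This proves (iii). Part (iv) was proved in Lemma 6.3. ■

## References

[1] Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *Advances in Neural Information Processing Systems*, **20**.

[2] Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.*, **46**, 30–59.

[3] Bellec, P. C., Du, J.-H., Koriyama, T., Patil, P. and Tan, K. (2023). Corrected generalized cross-validation for finite ensembles of penalized estimators. arXiv:2310.01374.

[4] Bellec, P. C. and Yang, D. (2020). The cost-free nature of optimally tuning Tikhonov regularizers and other ordered smoothers. *Proc. 37th International Conference on Machine Learning*.

[5] Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.*, **3**, 203–268.

[6] Cai, T. T. and Zhang, L. (2019). High dimensional linear discriminant analysis: optimality, adaptive algorithm and missing data. *J. Roy. Statist. Soc. Ser. B*, **81**, 675–705.

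[7] Chen, K., Jiang, D. and Zhang, X. (2026). Double descent, ensemble emergence, and large model averaging in high-dimensional multimodel prediction. arXiv:2605.13203.

[8] Dai, D., Rigollet, P. and Zhang, T. (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*, **40**, 1878–1905.

[9] Fujikoshi, Y. (1985). Selection of variables in two-group discriminant analysis by error rate and Akaike's information criteria. *J. Multivariate Anal.*, **17**, 27–37.

[10] Gaïffas, S. and Lecué, G. (2011). Hyper-sparse optimal aggregation. *J. Mach. Learn. Res.*, **12**, 1813–1833.

[11] Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, **53**, 217–288.

[12] Hyodo, M. and Kubokawa, T. (2013). A variable selection criterion for linear discriminant rule and its optimality in high dimensional setting. Discussion Paper CIRJE-F-872, University of Tokyo.

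[13] Juditsky, A., Rigollet, P. and Tsybakov, A. B. (2008). Learning by mirror averaging. *Ann. Statist.*, **36**, 2183–2206.

[14] Kanade, V., Rebeschini, P. and Vaškevičius, T. (2022). Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

[15] Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli*, **14**, 661–690.

[16] Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory*, **52**, 3396–3410.

[17] Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. *Ann. Statist.*, **15**, 958–975.

[18] McLachlan, G. J. (1976). A criterion for selecting variables for the linear discriminant function. *Biometrics*, **32**, 529–534.

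[19] Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

[20] Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.*, **1206**, 167–241. Springer.

[21] Tsybakov, A. B. (2003). Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.
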